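# The Exact Gap to the Loomis–Whitney Bound in Cube Partitioning for Heterogeneous Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributing a square matrix product over heterogeneous processors amounts to splitting a cube into zones of given volumes, where each zone pays half the surface of its covering cuboid. Beaumont, Eyraud-Dubois and Lambert showed how to come within a factor $5/6^{2/3}\simeq 1.51$ of the Loomis–Whitney lower bound on this cost. We prove that the best factor achievable against this bound is exactly $c^*=1.11628\ldots$, an explicit algebraic number. We construct an instance with three processors on which no partition does better, and an algorithm that achieves $c^*$ on every instance with $n$ processors, using $O(n\log n)$ operations on real numbers. We also prove that the best factor for the $d$-dimensional cube tends to $2/(e\ln 2)\simeq 1.0615$ as $d$ grows.

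## 1 Introduction

The elementary operations of a classical square matrix product form a cube. On a heterogeneous platform, each processor receives a zone of this cube whose volume reflects its speed. In the model of Beaumont, Eyraud-Dubois and Lambert [5], the data that it exchanges are measured by three faces of the smallest cuboid containing its zone.

A zone is cheapest when it is a cube. Pricing every zone as a cube gives the Loomis–Whitney lower bound, and the algorithm 3D-NRRP of [5] is always within a factor $1.51$ of it. However, cubes of arbitrary sizes rarely tile a cube. Part of this factor is therefore due to the algorithm, and part of it is forced by the geometry.

In this paper, we separate the two parts exactly. The factor forced by the geometry is $c^*\simeq 1.1163$ in the worst case, and a new algorithm with the same complexity as 3D-NRRP never exceeds it. The guaranteed overhead thus drops from about $51\%$ to less than $11.7\%$. No algorithm, whatever its running time, has a better guarantee with respect to this lower bound. This limit does not exclude better ratios with respect to the optimal partition.

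The conclusion of [5] asks whether its approximation result extends to higher dimensions. We give an algorithm with ratio $2/(e\ln2)+1/(d-1)$ for the cube of dimension $d\ge2$, and we show that its leading constant is optimal with respect to the same lower bound.

### Related Works

The planar problem was introduced by Kalinov and Lastovetsky [10]. Beaumont et al. [3] proved it NP-complete and obtained the ratio $1.75$, which Nagamochi and Abe [13] lowered to $1.25$. Becker and Lastovetsky [6] used non-rectangular zones, placing slow processors in squares at the corners. Combining this idea with recursion gives the ratio $2/\sqrt3$ [4]. A survey can be found in [2].

In dimension 3, the closest work is [5], and we know of no published improvement of its ratio for arbitrary speeds. For identical processors, Al Daas et al. [1] proved communication lower bounds with tight constants, which are attained on suitable processor grids.

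Our algorithm uses three known ingredients. The first is Huffman's merging rule [9]. Mohammadi and Behroozi [12] combine this rule with cuts across the longest side for rectangles, and report a ratio of $1.203$. The second is the removal of a corner cube when a split is very unbalanced, as in 3D-NRRP. The third is the cube packing theorem of Meir and Moser [11]. What we add is an amortized analysis in which the imbalances of all splits telescope, together with a treatment of the top of the tree that is precise enough to reach the exact constant.

### Paper Outline

Section 2 defines the problem and the constant $c^*$. Section 3 constructs the extremal instance, and Section 4 gives the matching algorithm. Section 5 treats higher dimensions, and Section 6 lists some remaining questions.

## 2 General Context

All cuboids are closed and parallel to the axes. We write $p=2/3$ and $z_+=\max(z,0)$.

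**Definition 1.** *The covering cuboid of a polyhedron $P$ is the smallest cuboid containing it. If its sides are $\ell_1,\ell_2,\ell_3$, we set $Hs(P)=\ell_1\ell_2+\ell_1\ell_3+\ell_2\ell_3$. The volume of $P$ is $V(P)$. For a cuboid $Q$, the area of its smallest face is $A(Q)$. A slab is a cuboid with two sides of length $1$, and a column is a cuboid with a side of length $1$.*

*Problem 1 (MSCuboidP of [5], for the cube).* Given positive numbers $v_1,\dots,v_n$ with sum $1$, partition $[0,1]^3$ into connected polyhedra $P_1,\dots,P_n$ with disjoint interiors and $V(P_i)=v_i$, so as to minimize the cost $\sum_i Hs(P_i)$.

Let $OPT$ be the infimum of this cost. The inequality between arithmetic and geometric means gives $Hs(P)\ge 3V(P)^p$, and hence the Loomis–Whitney bound

$$OPT\ \ge\ LB:=3\sum_i v_i^p. \tag{1}$$

We determine $c_3=\sup OPT/LB$, where the supremum is over all instances.

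Let $r=0.211118\ldots$ be the unique solution in $[0,1]$ of $3\sqrt3\,r=1+r^{3/2}$. Set $a=3^{-3/2}=0.192450\ldots$ and $b=(r/3)^{3/2}=0.018668\ldots$, so that

$$a+b=r,\qquad 3a^p=1,\qquad 3b^p=r. \tag{2}$$

Finally, let

$$c^*=\frac{4+r}{1+r+3(1-r)^{2/3}}=1.11628\ldots,\qquad C=3c^*=3.34886\ldots,\qquad \delta=C-3 .$$

Theorems 1 and 2 below show that $c_3=c^*$. In running times, arithmetic operations, comparisons and root extractions on real numbers have unit cost.

## 3 Lower Bound

There are three natural ways to place volumes $v_1\ge v_2\ge v_3$ when $v_2$ and $v_3$ are small. Both can be cubes inside the large zone. Alternatively, $v_2$ can be a slab and $v_3$ a cube. Finally, they can be two columns sharing a slab. We show that nothing else is cheaper, and we choose the volumes so that the three costs coincide.

**Lemma 1.** *For three volumes $v_1\ge v_2\ge v_3$,*
$$OPT\ge\min\{\,3+3v_2^p+3v_3^p,\ \ 4+3v_3^p,\ \ 4+v_2+v_3\,\}.$$

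*Proof.* The three covering cuboids cover the cube. If one of them is the whole cube, the cost is at least the first term. Assume that this is not the case.

The corners of a cuboid that lie in another cuboid form a product set, so there are $0$, $1$, $2$, $4$ or $8$ of them. One covering cuboid contains at least three corners of the cube, and therefore contains a face. Up to symmetry, it is $B=[0,1]^2\times[0,h]$ with $h<1$, and $Hs(B)=1+2h$. The other two, $B'$ and $B''$, are closed, so they cover $Z=[0,1]^2\times[h,1]$.

If one of them, say $B'$, contains $Z$, then $Hs(B)+Hs(B')\ge4$. The cost is then at least the second term.

Otherwise, each contains at most four corners of $Z$, so they contain two opposite faces of $Z$. If these faces are horizontal, the three cuboids are slabs of total thickness at least $1$, and the cost is at least $5$. If they are vertical, $B'$ has sides $1,x',h'$ and $B''$ has sides $1,x'',h''$, where $x'+x''\ge1$ and $h',h''\ge1-h$. The cost is then
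$$1+(x'+x'')+(2h+h'+h'')+V(B')+V(B'')\ \ge\ 4+v_2+v_3. \qquad\square$$

**Theorem 1.** *The instance $(1-r,a,b)$ satisfies $OPT=4+r=c^*\cdot LB$.*

*Proof.* By (2), all three terms in Lemma 1 equal $4+r$. One slab and two columns achieve this cost. Again by (2), $LB=3(1-r)^p+1+r$. $\square$

## 4 Approximation Algorithm

We call our algorithm 3D-HP, for Huffman Partitioning. It gathers the volumes into at most four groups and places the groups according to one of five layouts. Two of the layouts are completed by a recursive procedure.

### 4.1 Presentation and correctness of 3D-HP

**The tree.** Start from the list $F_n$ of $n$ leaves, with weights $v_1,\dots,v_n$. For $j=n-1,\dots,1$, obtain $F_j$ from $F_{j+1}$ by replacing its two lightest nodes $x_j\le y_j$ with an internal node of weight $x_j+y_j$, which becomes their parent. We use the same letter for a node and its weight. The next lemma is a form of the sibling property of Huffman trees [8].

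**Lemma 2.** *Let $m$ be the smallest weight in $F_k$. Every internal node in $F_k$ has weight at most $2m$. Moreover, for every $q>0$,*
$$\sum_{j\ge k}(y_j^q-x_j^q)\le m^q .$$

*Proof.* The case $k=n$ is trivial. For $j<n$, every weight in $F_j$ is at least $y_j$. Hence $m\ge y_k\ge x_k\ge y_{k+1}\ge x_{k+1}\ge\cdots$, which bounds the sum. An internal node in $F_k$ has weight $x_j+y_j\le2m$ for some $j\ge k$. $\square$

In particular, if two siblings satisfy $y>2x$, then $y$ is a leaf.

**The recursion.** The procedure Split$(z,Q)$ takes a node $z$ and a cuboid $Q$ of volume $z$. If $z$ is a leaf, it receives $Q$. Otherwise, let $x\le y$ be its children.

- If $x\le z/7$ and $x^{1/3}$ is smaller than every side of $Q$, we *carve*. The node $y$, which is a leaf, receives $Q$ minus a corner cube of volume $x$. We call Split on $x$ and this cube.
- Otherwise we *cut* $Q$, perpendicularly to a longest side, into cuboids of volumes $x$ and $y$. We call Split on both.

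**The layouts.** Let $w_1\ge w_2\ge w_3\ge w_4$ be the nodes of $F_4$. If $n<4$, we use the leaves and add dummy nodes of weight $0$, which receive nothing. Put $s=w_3+w_4$. To *embed* a node in a cuboid means to give each leaf of its subtree a separate cube inside that cuboid.

- **L1.** Embed $w_2,w_3,w_4$ in the unit cube, and give the rest to $w_1$.
- **L2.** Give a slab to $w_2$. Embed $w_3,w_4$ in the complementary slab, and give the rest to $w_1$.
- **L3.** Cut a slab of thickness $w_2+w_3$ into two columns, given to $w_2$ and $w_3$. Embed $w_4$ in the complementary slab, and give the rest to $w_1$.
- **L4.** Take a slab for $w_1$. Cut the complementary slab into columns of volumes $w_2$ and $s$. Cut the latter, perpendicularly to its side of length $1$, into cuboids of volumes $w_3$ and $w_4$. Call Split on the four cuboids.
- **L5.** Cut the cube into slabs of thicknesses $w_1+w_2$ and $s$. Cut these into columns of volumes $w_1,w_2$ and $w_3,w_4$. Call Split on the four columns.

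**The choice of a layout.** We use the following points of the plane:

$$O=(0,0),\quad K=(\tfrac12,0),\quad W=(0.465,0.07),\quad T=(\tfrac13,\tfrac13),\quad T'=(\tfrac14,\tfrac12),$$
$$M=(a,0),\quad N=(a,b),\quad U=(0.1,0.1),$$
$$M'=(0.192,0),\quad N'=(0.192,0.018),\quad U'=(0.07,0.14),\quad X=(0.2,0.4).$$

Since $w_3\le w_2$ and $2w_2+w_3\le1$, the point $(w_2,w_3)$ lies in the triangle $OKT$. The segments $NM$, $NW$ and $NU$ divide this triangle into three polygons.

Since $s\le2w_2$ and $2w_2+s\le1$, the point $(w_2,s)$ lies in the triangle $OKT'$. The segments $N'M'$, $N'W$, $N'U'$ and $XT$ divide this triangle into four polygons.

> **Algorithm 1: 3D-HP**
>
> 1. Build the tree and compute $w_1,\dots,w_4$.
> 2. **Case I: $7w_4\le w_3$.** Use L1, L2 or L3 when $(w_2,w_3)$ lies in $OMNU$, $MKWN$ or $NWTU$, respectively.
> 3. **Case II: $7w_4>w_3$.** Use L1, L2, L4 or L5 when $(w_2,s)$ lies in $OM'N'U'$, $M'KWN'$, $N'WTXU'$ or $XTT'$, respectively.
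>
> Ties are broken arbitrarily.

The embeddings rely on the following theorem of Meir and Moser [11]. Cubes with largest side $x$ and total volume $u$ can be packed, parallel to the axes, in a cuboid with sides $\ell_1,\ell_2,\ell_3>x$ whenever
$$u\le x^3+(\ell_1-x)(\ell_2-x)(\ell_3-x).$$
The packing is built greedily in layers, in linear time once the cubes are sorted.

**Lemma 3.** *Let $0<h\le1$. Finitely many cubes of total volume $u<\min\{h^3,\frac{4h-1}{4h+8}\}$ can be placed, pairwise disjoint, in the interior of a slab of thickness $h$. In particular, the rest of the slab is connected.*

*Proof.* The largest side $x$ is smaller than $h$, and
$$x^3+(1-x)^2(h-x)=(h+2)x^2-(2h+1)x+h\ \ge\ \frac{4h-1}{4h+8}.$$
Enlarge the cubes by a common factor, small enough to preserve the strict hypothesis. Pack them by the theorem above, then shrink each one about its center. $\square$

**Lemma 4.** *3D-HP returns a valid partition in time $O(n\log n)$.*

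*Proof.* L4 and L5 are used only when $w_4>0$, and they are then always valid. For the other layouts, we check that the embedded cubes fit and that the nodes that are not embedded are leaves. By Lemma 2, $w_i$ is a leaf whenever $w_i>2w_4$. Note that the bound in Lemma 3 increases with $h$.

For L1, the embedded volume is at most $r+0.1/7$ in Case I and at most $0.21$ in Case II. Both are below $1/4$, so Lemma 3 applies with $h=1$. Also, $w_1>3/4>2w_4$.

For L2, both cases give $s\le0.08$ and $w_2\ge0.192>2w_4$. The host slab has thickness $1-w_2\ge1/2$, so it accepts any total volume below $1/10$.

For L3, we have $w_3\ge b>0$ and $w_3\ge7w_4$. Hence $w_1,w_2,w_3$ are leaves, and $u=w_4\le1/22$. The host slab has thickness $h=w_1+u\ge(1+2u)/3$. Therefore
$$h^3\ge\frac{1+6u}{27}>u\qquad\text{and}\qquad\frac{4h-1}{4h+8}\ge\frac{1+8u}{28+8u}>u,$$
because $21u<1$ and $20u+8u^2<1$.

Building the tree and sorting take time $O(n\log n)$. All other steps take linear time. $\square$

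### 4.2 Approximation Ratio

**Theorem 2.** *On every instance of Problem 1, the partition returned by 3D-HP has cost at most $c^*\cdot LB$.*

An individual zone may exceed the ratio $c^*$, so the proof is amortized. Lemma 6 bounds the cost of one step of Split, with an error term that telescopes by Lemma 2. Lemma 7 deduces bounds that depend only on $w_1,\dots,w_4$. These bounds are concave, so it remains to evaluate them at the vertices of the polygons.

We begin with some inequalities in one variable. Set $\gamma=0.87$, $\mu=0.45$ and
$$G(t)=(C-\mu)t^p+(C+\mu)(1-t)^p-C .$$

**Lemma 5.** *The function $G$ satisfies:*

- *(a) $G(t)\ge3.13\,t^p$ on $[0,\frac17]$;*
- *(b) $G(t)\ge t^{1/6}+0.13\,t^p$ on $[0,\frac17]$;*
- *(c) $G(t)\ge\gamma$ on $[\frac17,\frac12]$;*
- *(d) $G(t)\ge\gamma+(1-t)/\sqrt\gamma-\gamma(1-t)^p$ on $[\frac13,\frac12]$.*

*Proof.* The function $G$ is concave, with $G(\frac17)>0.871$, $G(\frac13)>0.943$ and $G(\frac12)>0.8704$. This gives (c). The right-hand side of (d) is convex, and it is below $0.921$ at $\frac13$ and below $0.859$ at $\frac12$. This gives (d).

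Since $C-\mu<3.13$, the function $G(t)-3.13\,t^p$ is decreasing. It is positive at $\frac17$ because $3.13\cdot7^{-p}<0.856$. This gives (a).

On $[0,\frac17]$, concavity gives $(1-t)^p\ge1-0.684\,t$, and we also have $t\le0.523\,t^p$. Substituting yields $G(t)\ge0.45+1.53\,t^p$. The inequality between arithmetic and geometric means then proves (b):
$$G(t)-0.13\,t^p\ \ge\ 3\cdot0.15+1.4\,t^p\ \ge\ 4\,(0.15^3\cdot1.4\,t^p)^{1/4}\ \ge\ t^{1/6}.\qquad\square$$

For an internal node $z$ on which Split$(z,Q)$ is called, define the potential
$$\Gamma(z)=\big(A(Q)-\gamma z^p\big)_+ .$$
For a leaf, set $\Gamma(z)=0$. Since $A(Q)\le V(Q)^p$, we always have
$$0\le\Gamma(z)\le0.13\,z^p. \tag{3}$$
One step of Split increases the sum of $Hs$ over the current pieces by an amount $\Delta$. We have $\Delta=A(Q)$ when it cuts and $\Delta=3x^p$ when it carves.

**Lemma 6.** *A step of Split on a node $z$ with children $x\le y$ satisfies*
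$$\Delta+\Gamma(x)+\Gamma(y)-\Gamma(z)\ \le\ C(x^p+y^p-z^p)+\mu(y^p-x^p). \tag{4}$$

*Proof.* Rescale so that $z=1$, $x=t$ and $y=1-t$. The right-hand side becomes $G(t)$.

If the step carves, then $t\le\frac17$ and $y$ is a leaf. By (3), the left-hand side is at most $3.13\,t^p$, and Lemma 5(a) applies.

Suppose now that the step cuts. Let $\ell_1\ge\ell_2\ge\ell_3$ be the sides of $Q$, and let $\kappa=A(Q)=\ell_2\ell_3=1/\ell_1$. Then $\Delta-\Gamma(z)=\min(\kappa,\gamma)$.

If $t\le\frac17$, then $y$ is a leaf, and $\ell_3\le t^{1/3}$ because we did not carve. From $1\le\ell_1^2\ell_3$ we get $\kappa^2\le\ell_3$, so $\kappa\le t^{1/6}$. We conclude by (3) and Lemma 5(b).

Finally, let $t>\frac17$. The cuboid of a child of weight $u$ has a face of area $\kappa$, and a face of area $u\ell_1\ell_3=u/\ell_2\le u/\sqrt\kappa$. If this child is internal, then $u\le\frac23$ by Lemma 2, and its potential is at most
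$$\varphi_u(\kappa)=\big(\min(\kappa,u/\sqrt\kappa)-\gamma u^p\big)_+ .$$
The left-hand side of (4) is thus at most
$$\psi(\kappa)=\min(\kappa,\gamma)+\sum_{u\text{ internal child}}\varphi_u(\kappa).$$

Each $\varphi_u$ is continuous and piecewise smooth. It decreases only where $\kappa^{3/2}\ge u$, and its slope there is $-u/(2\kappa^{3/2})\ge-\frac12$. There are at most two such terms, so $\psi$ is non-decreasing on $(0,\gamma]$. Since $\gamma^{3/2}>\frac23$, it is non-increasing on $[\gamma,1]$. Hence $\psi(\kappa)\le\psi(\gamma)$.

Now $\varphi_u(\gamma)=(u/\sqrt\gamma-\gamma u^p)_+$, which vanishes for $u\le\frac12$ because $\gamma^{9/2}>\frac12$. So only $y$ can contribute to $\psi(\gamma)$, and only if it is internal, which requires $t\ge\frac13$. Parts (c) and (d) of Lemma 5 give $\psi(\gamma)\le G(t)$. $\square$

We call *margin* the quantity $c^*\cdot LB-\text{cost}=C\sum_i v_i^p-\text{cost}$.

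**Lemma 7.** *When 3D-HP uses layout L$i$, its margin is at least $f_i$ in Case I and at least $g_i$ in Case II, where*
$$\begin{aligned}
f_1&=Cw_1^p+\delta(w_2^p+w_3^p+w_4^p)-3,\\
f_2&=C(w_1^p+w_2^p)+\delta(w_3^p+w_4^p)-4,\\
f_3&=C(w_1^p+w_2^p+w_3^p)+\delta w_4^p-(4+w_2+w_3),\\[2pt]
g_1&=Cw_1^p+\delta w_2^p+0.406\,s^p-3,\\
g_2&=C(w_1^p+w_2^p)+0.406\,s^p-4,\\
g_4&=C(w_1^p+w_2^p)+3.755\,s^p-(5-w_1+s),\\
g_5&=C(w_1^p+w_2^p)+3.755\,s^p-5 .
\end{aligned}$$

*Proof.* In L1, L2 and L3, the zones that are not embedded have total cost $3$, $4$ and $4+w_2+w_3$, respectively. An embedded leaf $v$ costs $3v^p$, so it adds $\delta v^p$ to the margin. By subadditivity of $v\mapsto v^p$, the leaves of an embedded node $w$ add at least $\delta w^p$. This proves the bounds $f_1,f_2,f_3$, whichever case applies.

In Case II, put $t=w_4/s\in[\frac18,\frac12]$. Then
$$\delta(w_3^p+w_4^p)\ge\delta\big((\tfrac78)^p+\tfrac14\big)s^p\ge0.406\,s^p,$$
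which gives $g_1$ and $g_2$.

Consider now L4 and L5. The total cost $S$ of the four initial cuboids is $3$ plus the areas of the three cuts. For L4, $S=3+1+(w_2+s)+s=5-w_1+s$. For L5, $S=5$. Summing (4) over all steps of Split and applying Lemma 2 with $k=4$, we obtain
$$\text{margin}\ \ge\ \sum_{i=1}^4\big(Cw_i^p-\Gamma(w_i)\big)-\mu w_4^p-S. \tag{5}$$

We have $\Gamma(w_1)=\Gamma(w_2)=0$. Indeed, if one of these nodes is internal, its weight $w$ is at most $2w_4\le\frac12<\gamma^3$. Its cuboid has a side of length $1$, and hence a face of area $w\le\gamma w^p$.

If $t<\frac13$, then $w_3$ is a leaf. By (3), the terms $Cw_3^p-\Gamma(w_3)+(C-\mu)w_4^p-\Gamma(w_4)$ of (5) therefore sum to at least $s^p$ times
$$\begin{cases}(C-0.58)\,t^p+C(1-t)^p&\text{if }\frac18\le t<\frac13,\\[2pt] (C-0.58)\,t^p+(C-0.13)(1-t)^p&\text{if }\frac13\le t\le\frac12 .\end{cases}$$
Both expressions are concave in $t$. At the ends of their intervals, the first exceeds $3.7558$ and $3.88$, and the second exceeds $3.78$ and $3.77$. Both are thus at least $3.755$, which gives $g_4$ and $g_5$. $\square$

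*Proof of Theorem 2.* We show that the bound of Lemma 7 is non-negative.

**Case I.** After substituting $w_1=1-w_2-w_3-w_4$, each $f_i$ is concave in $(w_2,w_3,w_4)$ on the set where all four weights are non-negative. Write $w_4=\tau w_3$ with $0\le\tau\le\frac17$. For fixed $\tau$, the minimum of $f_i$ over its polygon is reached at a vertex. For a fixed vertex, the minimum over $\tau$ is reached at $0$ or $\frac17$. Table 1 lists all the resulting values.

| Vertex | $(w_2,w_3)$ | $f_1$ | $f_2$ | $f_3$ |
|---|---|---|---|---|
| $O$ | $(0,0)$ | 0.348 | | |
| $M$ | $(a,0)$ | 0.020 | 0.020 | |
| $K$ | $(1/2,0)$ | | 0.219 | |
| $N$ | $(a,b)$ | 0 ; 0.0002 | 0 ; 0.0002 | 0 ; 0.0002 |
| $U$ | $(0.1,0.1)$ | 0.036 ; 0.022 | | 0.128 ; 0.114 |
| $W$ | $(0.465,0.07)$ | | 0.079 ; 0.066 | 0.053 ; 0.041 |
| $T$ | $(1/3,1/3)$ | | | 0.163 ; 0.051 |

Table 1: Lower bounds in Case I. Double entries correspond to $w_4=0$ and $w_4=w_3/7$.

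The three zeros are exact. At $N$ with $w_4=0$, the identities (2) show that each $f_i$ equals
$$C\big((1-r)^p+a^p+b^p\big)-(4+r),$$
which is $0$ by the definition of $c^*$. Passing to $w_4=b/7$ changes each of them by
$$\delta(b/7)^p-C\big((1-r)^p-(1-r-b/7)^p\big)\ >\ 0.00670-0.00646\ >\ 0.0002 .$$
All other entries are direct evaluations.

**Case II.** After substituting $w_1=1-w_2-s$, each $g_i$ is concave in $(w_2,s)$. Table 2 shows that it is positive at every vertex of its polygon.

| Vertex | $(w_1,w_2,s)$ | $g_1$ | $g_2$ | $g_4$ | $g_5$ |
|---|---|---|---|---|---|
| $O$ | $(1,0,0)$ | 0.348 | | | |
| $M'$ | $(0.808,0.192,0)$ | 0.021 | 0.019 | | |
| $K$ | $(1/2,1/2,0)$ | | 0.219 | | |
| $N'$ | $(0.79,0.192,0.018)$ | 0.005 | 0.004 | 0.006 | |
| $U'$ | $(0.79,0.07,0.14)$ | 0.030 | | 0.093 | |
| $W$ | $(0.465,0.465,0.07)$ | | 0.088 | 0.052 | |
| $X$ | $(0.4,0.2,0.4)$ | | | 0.001 | 0.001 |
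| $T$ | $(1/3,1/3,1/3)$ | | | 0.025 | 0.025 |
| $T'$ | $(1/4,1/4,1/2)$ | | | | 0.023 |

Table 2: Lower bounds in Case II.

In both cases the margin is non-negative. $\square$

## 5 Higher Dimensions

Problem 1 extends to $[0,1]^d$. A zone whose covering cuboid $Q$ has sides $\ell_1,\dots,\ell_d$ costs $Hs(Q)=V(Q)\sum_j1/\ell_j$. The lower bound becomes $LB=d\sum_iv_i^q$, where $q=1-1/d$. Let $c_d=\sup OPT/LB$, and let
$$\sigma=\max_{0\le\alpha\le1}\frac{1+\alpha}{2^\alpha}=\frac2{e\ln2}.$$
The maximum is reached at $\alpha_0=1/\ln2-1$.

**Theorem 3.** *For every $d\ge2$,*
$$\sigma\Big(1-\frac1{8d^2}\Big)\ \le\ c_d\ \le\ \sigma+\frac1{d-1}.$$
*A partition into cuboids satisfying the upper bound can be computed in time $O(n\log n+nd)$.*

The proof uses two lemmas. The first adapts the classical entropy proof of edge isoperimetry in the hypercube (see [7, Chapter 4]).

**Lemma 8.** *Every partition of $[0,1]^d$ into $2^k$ zones of equal volume costs at least $d+k$.*

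*Proof.* Let $\xi$ be a uniform random point of the cube, and let $Z$ be the index of its zone. Write $\xi_{-j}$ for the coordinates other than $\xi_j$. Let $n_j$ be the number of covering cuboids that meet the line through $\xi$ in direction $j$. The cost of the partition is $\sum_j\mathbb E\,n_j$.

We measure entropy in bits. The chain rule and the independence of the coordinates give
$$k=H(Z)=\sum_jI(Z;\xi_j\mid\xi_1,\dots,\xi_{j-1})\le\sum_jI(Z;\xi_j\mid\xi_{-j})=\sum_jH(Z\mid\xi_{-j}).$$
Given $\xi_{-j}$, the variable $Z$ takes at most $n_j$ values. Since $n_j$ is a positive integer, $H(Z\mid\xi_{-j})\le\mathbb E\log_2n_j\le\mathbb E\,n_j-1$. Summing over $j$ proves the claim. $\square$

For the upper bound, we run Split from the root of the tree and always cut. This is the $d$-dimensional version of the procedure in [12].

**Lemma 9.** *The resulting partition costs at most $\sigma\cdot LB+d/(d-1)$.*

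*Proof.* Consider numbers $\lambda2^{\alpha_j}$ with $\lambda>0$ and $0\le\alpha_j\le1$, and let $\alpha$ be the mean of the $\alpha_j$. Since $2^{\alpha_j}\le1+\alpha_j$, their arithmetic mean is at most $\lambda(1+\alpha)\le\sigma\lambda2^\alpha$, that is, $\sigma$ times their geometric mean. This is a case of Specht's inequality [14].

For a cuboid $Q$ with longest side $\ell$, define
$$\Theta(Q)=V(Q)\sum_j\Big(\frac1{\ell_j}-\frac2\ell\Big)_+ .$$
The numbers $\min(1/\ell_j,2/\ell)$ lie in $[1/\ell,2/\ell]$, and their geometric mean is at most $V(Q)^{-1/d}$. Hence
$$Hs(Q)\le\Theta(Q)+\sigma d\,V(Q)^q. \tag{6}$$

Cut $Q$ across its longest side, and let $Q'$ be a part of relative volume $u$. The longest side of $Q'$ is at most $\ell$, so
$$\Theta(Q')\le u\,\Theta(Q)+\frac{V(Q)}\ell(1-2u)_+ .$$
A cut into volumes $x\le y$ therefore increases the sum of $\Theta$ by at most
$$\frac{y-x}\ell\le\frac{y-x}{y^{1/d}}\le\frac{y^q-x^q}q,$$
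where the last step uses the concavity of $t\mapsto t^q$.

The unit cube has $\Theta=0$. By Lemma 2 with $k=1$, the sum of $\Theta$ over the final cuboids is at most $1/q=d/(d-1)$. Summing (6) over these cuboids completes the proof. $\square$

*Proof of Theorem 3.* The upper bound follows from Lemma 9 and $LB\ge d$. Once the tree is built, each cut takes time $O(d)$.

For the lower bound, let $k$ be the integer nearest to $\alpha_0d$, and take $2^k$ equal volumes. Then $LB=d\,2^{k/d}$. Put $\varepsilon=(k/d-\alpha_0)\ln2$, so that $\varepsilon^2\le1/(8d^2)$. Lemma 8 gives
$$\frac{OPT}{LB}\ \ge\ \frac{1+k/d}{2^{k/d}}=\sigma(1+\varepsilon)e^{-\varepsilon}\ \ge\ \sigma(1-\varepsilon^2).\qquad\square$$

## 6 Conclusion

In the covering cuboid model, the worst-case gap between an optimal partition of the cube and the Loomis–Whitney bound is exactly $c^*=1.11628\ldots$ Three processors suffice to reach this gap, and 3D-HP never exceeds it. As the dimension grows, the gap tends to $2/(e\ln2)$, and identical processors are asymptotically a worst case.

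We have not determined the exact value of $c_d$ for $d=2$ or for any fixed $d\ge4$. One may also charge each zone for the areas of its three projections instead of the faces of its covering cuboid. Theorem 2 remains valid for this smaller cost, but the proof of Theorem 1 does not apply to it, and we leave its exact constant open.

## References

1. Al Daas, H., Ballard, G., Grigori, L., Kumar, S., Rouse, K.: Tight memory-independent parallel matrix multiplication communication lower bounds. arXiv:2205.13407 (2022)
2. Beaumont, O., Becker, B.A., DeFlumere, A., Eyraud-Dubois, L., Lambert, T., Lastovetsky, A.: Recent advances in matrix partitioning for parallel computing on heterogeneous platforms. IEEE Transactions on Parallel and Distributed Systems 30(1), 218–229 (2019)
3. Beaumont, O., Boudet, V., Rastello, F., Robert, Y.: Partitioning a square into rectangles: NP-completeness and approximation algorithms. Algorithmica 34(3), 217–239 (2002)
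4. Beaumont, O., Eyraud-Dubois, L., Lambert, T.: A new approximation algorithm for matrix partitioning in presence of strongly heterogeneous processors. In: IPDPS. IEEE (2016)
5. Beaumont, O., Eyraud-Dubois, L., Lambert, T.: Cuboid partitioning for parallel matrix multiplication on heterogeneous platforms. In: Euro-Par. Springer (2016)
6. Becker, B., Lastovetsky, A.: Towards data partitioning for parallel computing on three interconnected clusters. In: ISPDC. IEEE (2007)
7. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
8. Gallager, R.G.: Variations on a theme by Huffman. IEEE Transactions on Information Theory 24(6), 668–674 (1978)
9. Huffman, D.A.: A method for the construction of minimum-redundancy codes. Proceedings of the IRE 40(9), 1098–1101 (1952)
10. Kalinov, A., Lastovetsky, A.: Heterogeneous distribution of computations solving linear algebra problems on networks of heterogeneous computers. Journal of Parallel and Distributed Computing 61(4), 520–535 (2001)
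11. Meir, A., Moser, L.: On packing of squares and cubes. Journal of Combinatorial Theory 5, 126–134 (1968)
12. Mohammadi, R., Behroozi, M.: A divide and conquer approximation algorithm for partitioning rectangles. arXiv:2308.16899 (2023)
13. Nagamochi, H., Abe, Y.: An approximation algorithm for dissecting a rectangle into rectangles with specified areas. Discrete Applied Mathematics 155(4), 523–537 (2007)
14. Specht, W.: Zur Theorie der elementaren Mittel. Mathematische Zeitschrift 74, 91–98 (1960)
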